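# Defending Arbitrary Paths and Isometric Cycles in dDAB Games with Limited Sensing and Unequal Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dynamic Defender-Attacker Blotto (dDAB) game, a defender must match the attacker's assets at every node of a region while both players move through a graph. Chen et al. found the worst-case number of assets needed when the region is a shortest path, both players move one hop per turn, and the defender sees $k$ hops from the path. We determine this number exactly for an arbitrary path and arbitrary integer speeds, $r$ for the defender and $s$ for the attacker. Against a faster attacker, sensing stops reducing the worst-case requirement at a horizon that does not grow with the path. For isometric cycles, we determine the worst-case requirement up to an additive constant depending only on the speeds, except when both $3r<s\le 4r$ and $4s\le k<5s$.

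## I. Introduction

A team of robots protecting a route can be strengthened with more robots, faster robots, or better sensors. Choosing among these requires knowing how they substitute for one another against an adversary. Colonel Blotto games [1] model adversarial allocation in a single round. The dDAB game of Shishika et al. [2] adds motion on a graph, and Guan et al. [3] gave a set-valued dynamic program for it under full information and unit speeds.

Limited sensing was studied by Chen et al. [4]. Suppose that a shortest path with $n$ nodes is defended, both players have unit speed, and the attacker is seen only within $k$ hops of the path. They showed that the worst-case ratio of defender to attacker assets is

$$3\left\lfloor \frac{n}{2k+3}\right\rfloor+\min\{n \bmod (2k+3),\,3\}. \tag{1}$$

They left faster adversaries and cyclic regions as open directions. The paper [5] also concerns paths and perimeters in dDAB games. We could not consult its text, and it may overlap with our result on cycles, particularly in the unit-speed case.

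Fast intruders appear in related full-information games. In the spy game, one guard must stay near a fast spy. Paths and cycles are treated in [6], and fractional strategies indexed by the spy's position are used in [7]. Otte and Groß [8] defend a continuous perimeter by rotating the idle defenders against the attacker's direction of travel. The coverage fraction $(s-r)/(s+r)$, which we recover for cycles at long sensing horizons, is implicit in their formula.

Our main result, Theorem 1, removes both the shortest-path and the unit-speed hypotheses from (1) and remains exact for all parameters. Theorem 2 treats isometric cycles, with the one excluded range stated in the abstract. Our policies are memoryless, while the lower bounds also hold against defenders with perfect recall.

The proofs borrow several ideas. Superposing responses to a splitting attacker comes from [3], [4], and our lower bounds extend the attack from the unseen region in [4]. Labeling by longest chains is the device behind Mirsky's theorem [9]. Our projection onto a cycle averages the projection onto a shortest path used by Aigner and Fromme [10].

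## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite, connected, undirected graph with hop distance $d$. The defended region $\mathcal H$ consists of distinct nodes $p_1,\dots,p_n$, with consecutive nodes adjacent.

If $\mathcal H$ is a path ($n\ge2$), we write $D=d(p_1,p_n)$ and assume nothing further, so $1\le D\le n-1$. If $\mathcal H$ is a cycle ($n\ge3$), we read indices modulo $n$, write $\|z\|$ for the distance from $z$ to $n\mathbb Z$, and make the following assumption.

**Assumption 1.** A defended cycle is isometric, that is, $d(p_i,p_j)=\|i-j\|$ for all $i,j$.

The defender and attacker hold nonnegative allocations $x(t),y(t)\in\mathbb R^{\mathcal V}$ with totals $X,Y>0$. In each timestep the defender moves first, and the attacker moves after seeing the result:

$$x(t+1)=K^D(t)\,x(t),\qquad y(t+1)=K^A(t)\,y(t).$$

Both matrices are column stochastic. The entry $K^D_{uv}$ may be positive only if $d(u,v)\le r$, and $K^A_{uv}$ only if $d(u,v)\le s$. The speeds $r,s$ are positive integers. The region is *defended* if $x_p(t)\ge y_p(t)$ for all $p\in\mathcal H$ and $t\ge0$.

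Let $d^*(v)$ be the distance from $v$ to $\mathcal H$, and let $k\ge0$ be an integer. The defender observes $\hat y(t)$, the restriction of $y(t)$ to the nodes with $d^*(v)\le k$. It knows $\mathcal G$ and $Y$ and plays deterministically. In our lower bounds it may also see all of $y(0)$ before choosing $x(0)$, and may remember every observation. Our policies choose $x(0)$ from $\hat y(0)$, and $K^D(t)$ from $x(t)$ and $\hat y(t)$.

We write $z^+=\max\{z,0\}$ and use the following notation throughout:

$$h=\lfloor k/s\rfloor,\qquad a=(s-r)^+,\qquad b=2s+1,\qquad L=b+2rh .$$

Since $b$ is odd, $2ha\ne b$.

### A. Properties of the Sensed Region

Node $v$ *threatens* $p_i$ if $d(v,p_i)\le s$. We then call $(v,i)$ a *threat*.

Suppose $h\ge1$. The nodes of $U=\{v:d^*(v)\le sh\}$ are all visible. Put $[v]=v$ for $v\in U$ and $[v]=*$ otherwise. The *state graph* has the values $[v]$ as its vertices, and it joins $[u]$ to $[v]$ whenever $d(u,v)\le s$. It is connected, and we denote its distance by $\tau$.

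Give $v\in U$ the *level* $(\lceil d^*(v)/s\rceil-1)^+$, and give $*$ level $h$. Threatening nodes have level $0$, and the levels of adjacent states differ by at most one. Hence a walk between threatening nodes that visits $*$ has at least $2h$ steps.

## III. Main Results

Keeping $Y$ assets on every defended node succeeds with $X=nY$. The first theorem states exactly how much of this can be saved on a path. For integers $z\ge0$, let

$$\psi(z)=\min\{r,s\}\lfloor z/s\rfloor+\min\{r,\ z\bmod s\}.$$

**Theorem 1.** *Let $\mathcal H$ be any path with $n$ nodes whose ends are at distance $D$. Put $R=(D-2s)^+$ and*

$$\sigma=\begin{cases}2rh\lfloor R/L\rfloor+\min\{2rh,\ \psi(R\bmod L)\}, & 2ha<b,\\[2pt] \psi(R), & 2ha>b.\end{cases}$$

*The condition*

$$X\ge(n-\sigma)\,Y \tag{2}$$

*is sufficient for defense in every graph. For all $k,r,s$ and $1\le D<n$, there is a graph with such a path in which (2) is also necessary.*

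If $r=s=1$ and $D=n-1$, then $\sigma$ counts the indices $1\le i\le n$ with $(i-1)\bmod(2k+3)\ge3$. Thus $n-\sigma$ equals (1).

Theorem 1 has two further consequences for the worst case. First, $\sigma$ depends on the path only through $D$, so each node in excess of a shortest route costs exactly $Y$. Second, if $s>r$, the requirement is the same for all $k\ge s\lceil b/(2a)\rceil$, however long the path is. At unit speeds, by contrast, (1) reaches its minimum only when $k$ is about $n/2$.

For cycles, let $\alpha_n$ be the infimum of the ratios $X/Y$ that suffice in every graph satisfying Assumption 1. For $h\ge1$, define

$$g_j=\min\{b,2ja\},\qquad \lambda=\max\Big\{a,\ \max_{0\le j\le h}\frac{b+g_j}{h+j}\Big\},\qquad \rho=\frac{\lambda}{\lambda+2r}, \tag{3}$$

where $j$ is an integer.

**Theorem 2.** *Consider isometric cycles with $n$ nodes. If $h=0$, then $\alpha_n=n$. If $h\ge1$, the following hold.*

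*(a) $\alpha_n\ge\rho n$.*

*(b) Unless both $h=4$ and $3r<s\le4r$, we have $\alpha_n\le\rho n+c$, where $c$ depends only on $r$ and $s$.*

*(c) Suppose $2ha<b$. Then $\alpha_n=\rho n=bn/L$ for all $n\ge2L-2$ if $s\le r$, and for all $n$ above a threshold depending only on $r,s$ if $s>r$.*

## IV. Proof of Theorem 1

Subsection IV-A constructs a defense against an attacker that moves as one group. Subsection IV-B proves the matching lower bound. Subsection IV-C extends the defense to attackers that split. We first rewrite $\sigma$ as a minimum.

**Lemma 1.** *With $m,\ell$ ranging over the nonnegative integers,*

$$\sigma=\min_{m,\ell}\ \big\{r(2hm+\ell)+(R-mL-s\ell)^+\big\}. \tag{4}$$

*If $s\le r$, some minimizer has $\ell=0$.*

*Proof.* We have $\psi(z)=\min_\ell\{r\ell+(z-s\ell)^+\}$. This minimum is attained at $\ell=0$ if $s\le r$, and at $\lfloor z/s\rfloor$ or $\lceil z/s\rceil$ otherwise. So the right side of (4) is the minimum over $m$ of $2rhm+\psi((R-mL)^+)$.

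If $2ha>b$, then $L<2hs$. Replacing $(m,\ell)$ by $(0,2hm+\ell)$ does not increase the objective, so the minimum is $\psi(R)$.

If $2ha<b$, then $\psi(z+L)\ge\psi(z)+2rh$. For $s>r$ this follows from $L>2hs$, and for $s\le r$ it follows from $\psi(z)=z$. The minimum is therefore attained at $m=\lfloor R/L\rfloor$ or at the next integer, which gives the stated formula. ∎

### A. Sufficient Algorithm

If $h=0$, then $\sigma=0$ and the static defense suffices. Assume $h\ge1$.

A *response table of mass $M$* assigns to each state $q$ a nonnegative allocation $z^q$ on $\mathcal H$, with total $M$, such that:

- **(T1)** $z^v_p\ge1$ whenever $v$ threatens $p$.
- **(T2)** If $q$ and $q'$ are adjacent, one defender move turns $z^q$ into $z^{q'}$.

A single attacking group in state $q$ is then answered by the allocation $Yz^q$. We describe allocations by cumulative functions $F:\mathbb Z\to\mathbb R$, placing $F(i)-F(i-1)$ on $p_i$. Such a function is nondecreasing. For a path it equals $0$ on $i\le0$ and $M$ on $i\ge n$. For a cycle it satisfies $F(i+n)=F(i)+M$.

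**Lemma 2.** *Let $F,F'$ be cumulative functions of mass $M$ with $F(i)\le F'(i+r)$ and $F'(i)\le F(i+r)$ for all $i$. Then one defender move turns the first allocation into the second.*

*Proof.* Label the assets by real numbers $\xi$, taken in $(0,M]$ for a path and modulo $M$ for a cycle. The function $F$ places label $\xi$ at index $i$ when $F(i-1)<\xi\le F(i)$. In that case $F'(i-1-r)<\xi\le F'(i+r)$, so $F'$ places the same label within $r$ indices of $i$. ∎

A *chain* of length $N$ is a sequence of threats $(v_1,i_1),\dots,(v_N,i_N)$ with

$$i_{u+1}-i_u\ge1+r\,\tau(v_u,v_{u+1})\qquad(1\le u<N). \tag{5}$$

**Defender Strategy.** Build a table in three steps.

1. In increasing order of $i$, compute for each threat $(v,i)$ the greatest length $N(v,i)$ of a chain ending there. Let $M$ be the largest of these values.
2. For each state $q$ and each $i<n$, set $F_q(i)=\max\{N(v,j):j+r\tau(v,q)\le i\}$, with $\max\emptyset=0$. Set $F_q(i)=M$ for $i\ge n$.
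3. Let $z^q$ be the allocation with cumulative function $F_q$.

This takes polynomial time and produces integer allocations.

**Lemma 3.** *These allocations form a response table of mass $M$.*

*Proof.* Each $F_q$ is nondecreasing and vanishes on $i\le0$. If $(v,i)$ is a threat, it can be appended to every chain counted by $F_v(i-1)$, and it is also a chain by itself. So $F_v(i)\ge F_v(i-1)+1$, which is (T1).

For adjacent $q,q'$ we have $\tau(v,q')\le\tau(v,q)+1$. Thus $F_q(i)\le F_{q'}(i+r)$, and symmetrically. Lemma 2 gives (T2). ∎

**Lemma 4.** *Every chain has length at most $n-\sigma$.*

*Proof.* Call a link of the chain *long* if $\tau(v_u,v_{u+1})\ge2h$. Let $m$ be the number of long links, and let $\ell$ be the sum of $\tau$ over the other links. Summing (5) gives

$$n-N\ge r(2hm+\ell). \tag{6}$$

Cut the chain at its long links into $m+1$ pieces. Let $f_\mu$ and $f'_\mu$ be the first and last path indices of piece $\mu$. By (5),

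$$\sum_\mu(f'_\mu-f_\mu)\ge N-(m+1)+r\ell .$$

For a link that is not long, a shortest walk in the state graph avoids $*$, so $d(v_u,v_{u+1})\le s\,\tau(v_u,v_{u+1})$. Each $v_u$ is also within $s$ hops of $p_{i_u}$. Therefore

$$\sum_\mu d(p_{f_\mu},p_{f'_\mu})\le2s(m+1)+s\ell .$$

The intervals $[f_\mu,f'_\mu]$ are disjoint. Replacing each corresponding part of the path by a shortest route gives a walk from $p_1$ to $p_n$, and so

$$D\le(n-1)-(N-m-1+r\ell)+2s(m+1)+s\ell .$$

Equivalently, $n-N\ge r(2hm+\ell)+(D-2s-mL-s\ell)$. Together with (6) and Lemma 1, this yields $n-N\ge\sigma$. ∎

### B. Necessary Defender Assets

We set up the lower bound for paths and cycles together. Here $h=0$ is allowed.

Take a grid with rows $0,\dots,k+1$. Its columns are $1,\dots,D+1$ for a path and the residues modulo $n$ for a cycle. Each position holds one node, except that for a path the position in row $0$ and column $1$ holds $n-D$ nodes. Join two distinct nodes when their rows and their columns each differ by at most one.

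The defended region is row $0$, traversed in column order. It is either a path with the prescribed $n$ and $D$, or an isometric cycle. The top row is unseen.

Fix a successful defender policy. Let the attacker move as one group, start at a fixed node of the top row, and remain in that row through time $n$. By then it can be in any column, with the same observations. The observation histories from time $n$ onward therefore form a rooted tree, whose distance we denote by $\operatorname{dist}$. For a history $\eta$ ending at time $t$, let $x^\eta$ be the defender's reply $x(t+1)$.

Call $(\eta,i)$ a *demand* if some play with history $\eta$ ends at a node threatening all defended nodes of column $i$. For a cycle, $i$ is any integer, read modulo $n$. The reply $x^\eta$ must put at least $Y$ on each of those nodes. A *sweep* is a sequence of demands $(\eta_1,i_1),\dots,(\eta_N,i_N)$ with

$$i_{u+1}-i_u>r\operatorname{dist}(\eta_u,\eta_{u+1})\qquad(1\le u<N).$$

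**Lemma 5.** *Consider any sweep. For a path, $X/Y$ is at least the number of defended nodes in columns $i_1,\dots,i_N$. For a cycle,*

$$\frac XY\ge\frac{N}{1+A/n},\qquad\text{where } A=i_N-i_1+r\operatorname{dist}(\eta_1,\eta_N).$$

*Proof.* We follow one random defender asset through the tree. At the root, draw its node from the defender's allocation divided by $X$. At each child, move it from its node at the parent using the transition probabilities that the policy selects there. Its node at $\eta$ then has distribution $x^\eta/X$.

Let $\chi_\eta$ be its column. For a cycle, lift these columns to integers along the tree, so that they change by at most $r$ on each edge. In both cases $|\chi_\eta-\chi_{\eta'}|\le r\operatorname{dist}(\eta,\eta')$. The integers $i_u-\chi_{\eta_u}$ are thus strictly increasing in $u$, and the last exceeds the first by at most $A$.

Let $E_u$ be the event that the asset is in column $i_u$ at $\eta_u$. Its probability is at least $Y/X$ times the number of defended nodes in that column. For a path, $E_u$ means $i_u-\chi_{\eta_u}=0$, which holds for at most one $u$. For a cycle, it means that this integer is divisible by $n$, which holds for at most $1+A/n$ values of $u$. Taking expectations proves both claims. ∎

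*Proof of necessity in Theorem 1.* Choose a minimizer $(m,\ell)$ of (4), with $\ell=0$ if $s\le r$. For the moment, ignore the right boundary of the grid.

For $\mu=0,\dots,m$, consider the play that descends in column $\mu L+s+1$ for $h$ moves at full speed. It ends in row $k+1-sh\in[1,s]$. It therefore creates demands in the $b$ columns $\mu L+1,\dots,\mu L+b$. Consecutive blocks are separated by $2rh$ unused columns, and their histories are at distance at most $2h$.

Continue the last play with $\ell$ moves to the right, each of $s$ columns. After each move, take as demands the rightmost $s-r$ threatened columns. Each new block follows $r$ unused columns, and its history is adjacent to the previous one. All these demands, in column order, form a sweep.

Now replace each attacker column above $D+1$ by $D+1$, and discard the demands beyond that column. The plays remain legal, and the remaining demands still form a sweep. The number of unused columns is at most

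$$2rhm+r\ell+(D+1-b-mL-s\ell)^+=\sigma .$$

Column $1$ is used, and every other column contains one defended node. Lemma 5 gives $X\ge(n-\sigma)Y$. ∎

### C. Extension to Splitting Attackers

**Lemma 6.** *For a path or a cycle, a response table of mass $M$ yields a successful policy against every attacker whenever $X\ge MY$.*

*Proof.* Scaling the table up preserves (T1) and (T2), so assume $X=MY$. Let $Z(y)=\sum_v y_v\,z^{[v]}$. This vector depends only on $\hat y$ and $Y$. Set $x(0)=Z(y(0))$ and $x(t+1)=Z(y(t))$.

The first move keeps all assets in place. For $t\ge1$, let $\phi_{uv}$ be the attacker mass that moved from $u$ to $v$ between times $t-1$ and $t$. Then

$$x(t)=\sum_{u,v}\phi_{uv}\,z^{[u]},\qquad x(t+1)=\sum_{u,v}\phi_{uv}\,z^{[v]} .$$

Adding the moves supplied by (T2), with weights $\phi_{uv}$, shows that a legal move exists. The defender finds one without knowing $\phi$ by solving the transportation problem from $x(t)$ to $Z(y(t))$.

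Finally, (T1) gives $x_p(0)\ge y_p(0)$ and

$$x_p(t+1)\ge\sum_{v:\,d(v,p)\le s}y_v(t)\ge y_p(t+1)\qquad(p\in\mathcal H). \qquad∎$$

Lemmas 3, 4 and 6 prove sufficiency, which completes the proof of Theorem 1.

**Remark 1.** Theorem 1 also holds when both players' assets are indivisible. The table is integral, and a feasible transportation problem with integer data has an integer solution. Surplus assets stay in place.

## V. Proof of Theorem 2

If $h=0$, the static defense gives $\alpha_n\le n$. In the grid of Section IV-B, every column is then a demand at the root, so $\alpha_n=n$. From now on assume $h\ge1$. Note that $2ha<b$ implies $\lambda=b/h$ and $\rho=b/L$.

### A. Sufficient Algorithm for $s\le r$

Let $w=\min\{L,\lfloor n/2\rfloor+1\}$. Every arc with $w$ nodes is a shortest path. For such an arc, $R=(w-b)^+\le2rh$ and $\sigma=R$. By Theorem 1, $bY$ assets defend it, using only observations available to the defender of the cycle.

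Run the policies of all $n$ arcs together, each scaled by $1/w$. Every node lies in $w$ arcs, so $\alpha_n\le bn/w$. This bound equals $\rho n$ when $n\ge2L-2$, and is at most $2b$ otherwise. This proves the upper bounds in (b) and (c) for $s\le r$.

### B. Sufficient Algorithm for $s>r$

Let $h_0=\lceil2b/a\rceil\ge5$. For $h\ge h_0$ we have $\lambda=a$, so the defender may ignore distant observations and we may assume $h\le h_0$. All constants below then depend only on $r$ and $s$. We may also assume that $n$ is large, because the static defense handles bounded $n$ in (b).

We first assign each node of $U$ a position on the cycle.

**Lemma 7.** *There is a constant $c_1$ such that, for large $n$, some map $\pi:U\to\mathbb R/n\mathbb Z$ satisfies:*

1. *$\|\pi(v)-i\|\le s$ for every threat $(v,i)$.*
2. *$\|\pi(v)-\pi(v')\|\le s+c_1/n$ whenever $d(v,v')\le s$.*

*Proof.* Put $J=2sh+s$ and $B=\lfloor n/6\rfloor$, and assume $B\ge J$. For each $v\in U$, fix a nearest cycle node $p_f$ and define

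$$\pi(v)=\frac1B\sum_{j=f-2B+1}^{f-B}\big(j+d(v,p_j)\big).$$

Changing $f$ by $n$ changes this value by $n$, so $\pi$ is well defined. If $|i-f|\le B$, each $j$ in the sum satisfies $0\le i-j\le n/2$. Assumption 1 and the triangle inequality then give, for every node $v'$,

$$|\,j+d(v',p_j)-i\,|\le d(v',p_i). \tag{7}$$

For a threat $(v,i)$, we can choose $f$ with $|i-f|\le2s\le B$. Averaging (7) with $v'=v$ proves the first claim.

Next let $v,v'\in U$ with $d(v,v')\le s$. Choose their indices $f,f'$ with $|f-f'|\le J$. Replacing $v$ by $v'$ in the summands changes the average by at most $s$. Shifting the summation range from that of $f$ to that of $f'$ then exchanges at most $J$ terms. By (7) with $i=f'$, all terms in both ranges are within $sh$ of $f'$. So the shift changes the average by at most $2shJ/B\le c_1/n$. ∎

On a cycle, the defender can rotate its whole allocation in response to an attacker move. The next lemma determines how much rotation to use.

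An *excursion* is a sequence of levels in $\{0,\dots,h\}$ that begins and ends at $0$ and changes by at most one per step, together with a displacement $\delta\in[-s,s]$ for each step. A step has *type* $0$ if the level is unchanged, and type $e$ if it joins levels $e-1$ and $e$. The *lead* of the excursion is $\gamma=\sum(\delta-r)$. Given functions $\omega_0,\dots,\omega_h$, a step of type $e$ has *price* $\lambda/2+\omega_e(\delta)$. The price of an excursion is the sum over its steps.

**Lemma 8.** *Outside the range excluded in Theorem 2(b), there are odd functions $\omega_e:[-s,s]\to[-\lambda/2,\lambda/2]$ such that:*

1. *Every excursion that reaches level $h$ has price at least $b$.*
2. *Every excursion has price at least $\min\{b,\gamma\}$.*

*Proof.* Each type $e\ge1$ occurs an even number of times, and it occurs at least twice if level $e$ is reached. If $\lambda\ge2a$, take every $\omega_e=0$. The two claims then follow from $h\lambda\ge b$ and $\delta-r\le a$.

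Otherwise put $\theta=a-\lambda/2$. Since $\lambda\ge a$, we have $0<\theta\le a/2\le\lambda/2$.

*Case 1: $3\theta\le s$.* Let $\theta_0=\theta$ and $\theta_e=\frac12(g_e-g_{e-1}-\lambda)^+$ for $e\ge1$. This sequence is nonincreasing, and it equals $\theta$ for $e\le j:=\lfloor b/(2a)\rfloor$. Let $\omega_e(\delta)$ be $\delta$ clipped to $[-\theta_e,\theta_e]$.

Let $j'\le h$ be the largest index with $\theta_{j'}>0$. By (3), an excursion reaching level $h$ has price at least

$$\sum_{e=1}^h(\lambda-2\theta_e)=(h+j')\lambda-g_{j'}\ge b .$$

For the second claim, call a step of type $e$ *slow* if $\delta<\theta_e$. Suppose there are $\nu$ slow steps and $2\mu$ steps of type greater than $j$.

A slow step has $\omega_e(\delta)\ge\delta$, so its price minus $(\delta-r)$ is at least $\lambda/2+r=s-\theta\ge2\theta$. For any other step this difference is at least $\theta_e-\theta$, which is $0$ for $e\le j$ and at least $-\theta$ for $e>j$. The total price is therefore at least $\gamma+2\theta(\nu-\mu)$. This suffices if $\nu\ge\mu$.

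If $\nu\le\mu-1$, the excursion reaches level $j+1$. Each step costs $\lambda/2+\theta_e$, reduced by at most $2\theta$ if it is slow. Before these reductions, two steps of each type $1,\dots,j+1$ cost at least $g_{j+1}=b$ in total. There are $2(\mu-1)$ further steps of type greater than $j$. The price is thus at least $b+(\mu-1)\lambda-2\theta\nu\ge b$.

*Case 2: $3\theta>s$.* Since $\theta\le a/2$, we have $s>3r$. Put $\beta=b-2a=2r+1$, so that $3\le\beta\le a$. Taking $j=1$ in (3) gives $\lambda\ge(4a+\beta)/(h+1)$.

If $h\le2$, this forces $\theta<a/3$, a contradiction. If $h=3$, it gives $3\theta\le s+(2s-9r)/4$, so $s>4r$. If $h=4$, then $s>4r$ by hypothesis. Three possibilities remain. The table lists the value of $\lambda$ from (3) and our choice of a parameter $\theta_2\in[0,\theta]$.

| | Range | $\lambda$ | $\theta_2$ |
|---|---|---|---|
| (i) | $h=3,\ s>4r$ | $a+\beta/4$ | $0$ |
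| (ii) | $h=4,\ s>4r$ | $a$ | $(a-\beta)/2$ |
| (iii) | $h\ge5$ | $a$ | $a/2$ |

Let $\theta_0=\theta_1=\theta$, let $\theta_e=0$ for $e\ge3$, and set $\omega_e(\delta)=\theta_e\delta/s$. An excursion reaching level $h$ costs at least $h\lambda-2\theta-2\theta_2$. This equals $b$ in (i) and (ii), and it is at least $3a\ge b$ in (iii).

Put $\kappa=\theta/s\le1/2$. A step of type $0$ or $1$ costs $a-\kappa(s-\delta)\ge\delta-r$. So the second claim holds if level $2$ is not reached. In general, a step of type $e$ costs at least

$$(\lambda/2+\theta_e-\kappa a)+\kappa(\delta-r),$$

and the first bracket is nonnegative. An excursion reaching level $2$ therefore costs at least $2a+\lambda+2\theta_2-4\kappa a+\kappa\gamma$. This is at least $(1-\kappa)b+\kappa\gamma\ge\min\{b,\gamma\}$, provided that

$$\lambda+2\theta_2-\beta\ge\kappa(2a-\beta). \tag{8}$$

We check (8) in each row.

- In (i), use $2s=2a+\beta-1$. The difference of the two sides, multiplied by $8s$, is $4(a-\beta)(\beta-1)-\beta$. This is positive because $a\ge\beta+1$ and $\beta\ge3$.
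- In (ii), (8) reads $(1-\kappa)(2a-\beta)\ge\beta$. Here $2a-\beta=2s-4r-1\ge s$, and $(1-\kappa)s=(s+r)/2\ge\beta$.
- In (iii), the left side of (8) is $2a-\beta>0$, and $\kappa<1$. ∎

We now transfer these functions to the state graph. Let

$$\varepsilon=\max\Big\{\frac{c_1}{n},\ \frac{b(s+r+1)}{n-b}\Big\},$$

and take $n$ large enough that $\varepsilon\le1/(2h)$ and $n>2s+2$.

For adjacent $q,q'\in U$, let $\delta(q,q')$ be the representative of $\pi(q')-\pi(q)$ in $[-s-\varepsilon,s+\varepsilon]$. Set $\delta=0$ on steps involving $*$. Let $\bar\delta$ be $\delta$ clipped to $[-s,s]$. With the displacements $\bar\delta$, a walk between threatening nodes gives an excursion. Define $\Lambda$ and $\omega$ as follows.

- If $2ha<b$, let $\Lambda=\lambda/2=b/(2h)$ and $\omega=0$. Then $\Lambda\ge a+1/(2h)\ge a+\varepsilon$.
- Otherwise, let $\Lambda=\lambda/2+\varepsilon$, and let $\omega(q,q')=\omega_e(\bar\delta(q,q'))$ on a step of type $e$.

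In both cases $\omega(q',q)=-\omega(q,q')$ and $|\omega|\le\Lambda-\varepsilon$. Write $\omega(W)$ for the sum of $\omega$ along a walk $W$. From here on, threats $(v,i)$ may have any integer index $i$. For a threat, let $\Phi(v,i)\in[-s,s]$ be the representative of $i-\pi(v)$, which exists by Lemma 7.

**Lemma 9.** *Let $(v,i)$ and $(v',i')$ be threats, and let $W$ be a walk of $\ell$ steps from $v$ to $v'$ in the state graph. If $w:=i'-i-1-r\ell\ge0$, then*

$$1+\Phi(v,i)-\Phi(v',i')\le\Lambda(\ell+w/r)+\omega(W). \tag{9}$$

*Proof.* Denote the left side by $\Delta$, so that $|\Delta|\le b$. If $W$ visits $*$, the right side is at least $b$. This follows from $\ell\ge2h$ when $2ha<b$, and from Lemma 8 otherwise.

If $W$ avoids $*$, then $\Delta$ is congruent modulo $n$ to $\Delta'=\sum_W(\delta-r)-w$. Suppose first that $\Delta=\Delta'$. If $2ha<b$, then $\Delta\le(a+\varepsilon)\ell\le\Lambda\ell$. Otherwise $\Delta\le\min\{b,\gamma\}+\varepsilon\ell$, where $\gamma$ is the lead of the excursion given by $W$, and Lemma 8 yields (9).

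If $\Delta\ne\Delta'$, then

$$n-b\le|\Delta'|\le(s+r+1)(\ell+w/r).$$

The right side of (9) is then at least $\varepsilon(\ell+w/r)\ge b$. ∎

*Proof of the upper bounds in Theorem 2 for $s>r$.* Let $\bar\rho=\Lambda/(\Lambda+r)$, so that $(1-\bar\rho)\Lambda=\bar\rho r$. Define

$$F_q(i)=\sup\Big\{\bar\rho\,i_0+(1-\bar\rho)\big(\Phi(v_0,i_0)-\omega(W)\big)\Big\}.$$

The supremum is over threats $(v_0,i_0)$ and walks $W$ from $v_0$ to $q$ whose length $\ell$ satisfies $i_0+r\ell\le i$. Such choices exist, since $i_0$ can be decreased by multiples of $n$. Because $|\omega|\le\Lambda$, each has value at most $\bar\rho i+s$. Thus $F_q$ is finite and nondecreasing, and $F_q(i+n)=F_q(i)+\bar\rho n$.

For adjacent $q,q'$, appending one step to $W$ gives

$$F_q(i)\le F_{q'}(i+r)+(1-\bar\rho)\,\omega(q,q').$$

Since $\omega$ is antisymmetric, Lemma 2 applies to $F_q$ and $F_{q'}+(1-\bar\rho)\omega(q,q')$. Adding a constant does not change an allocation, so (T2) holds.

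For a threat $(v,i)$, the empty walk gives $F_v(i)\ge\bar\rho i+(1-\bar\rho)\Phi(v,i)$. Take any choice $(v_0,i_0,W)$ admissible for $F_v(i-1)$, and put $w=i-i_0-1-r\ell\ge0$. By Lemma 9, $F_v(i)$ exceeds the value of this choice by at least

$$\bar\rho+(1-\bar\rho)\big[\Lambda(\ell+w/r)+\omega(W)+\Phi(v,i)-\Phi(v_0,i_0)\big]\ge1 .$$

This proves (T1), and Lemma 6 gives $\alpha_n\le\bar\rho n$. If $2ha<b$, then $\bar\rho=\rho$. Otherwise $\bar\rho n\le\rho n+n\varepsilon/r$, and $n\varepsilon$ is bounded by a constant. ∎

### C. Necessary Defender Assets

We apply Lemma 5 to two families of sweeps in the cyclic grid.

**Running.** Suppose $s>r$. After one descent, let the attacker make $\ell$ full-speed moves to the right. After each move, take as demands the rightmost $a$ threatened columns. This is a sweep with $N=a\ell$ and $A\le(s+r)\ell$. Letting $\ell\to\infty$ gives

$$\frac XY\ge\frac{na}{a+2r}.$$

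**Forking.** Fix $0\le j\le h$, with $j=0$ if $s\le r$. Consider two full-speed descents that share their first $h-j$ moves and end in columns $s+1$ and $s+1+2rj+g_j$. They exist because $2rj+g_j\le2sj$. Take as demands all $b$ columns threatened by the first descent, followed by the rightmost $g_j$ columns threatened by the second. The two blocks are separated by $2rj$ unused columns, and their histories are at distance at most $2j$.

Take $m$ copies of this pattern, shifted by successive multiples of $\Pi=b+g_j+2r(h+j)$. Consecutive copies are separated by $2rh$ unused columns, and all their histories have depth $h$. We obtain a sweep with $N=m(b+g_j)$ and $A\le m\Pi$. Letting $m\to\infty$ gives

$$\frac XY\ge\frac{n\,(b+g_j)}{b+g_j+2r(h+j)} .$$

By (3), the largest of these lower bounds is $\rho n$. This proves (a), supplies the lower bound in (c), and completes the proof of Theorem 2. ∎

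## VI. Illustrative Scenarios

Consider first unit speeds, $k=1$, and a path with $30$ nodes whose ends are at distance $22$. Formula (1) does not apply. Theorem 1 gives $\sigma=8$, so the worst-case requirement is $22Y$.

Next let $r=1$ and $s=2$. The table shows the exact worst-case ratio for a shortest path with $101$ nodes, and the limiting ratio per node for isometric cycles.

| $k$ | 0–1 | 2–3 | 4–5 | 6–7 | 8–9 | 10–11 | 12–13 | $\ge14$ |
|---|---|---|---|---|---|---|---|---|
| Path, $X/Y$ | 101 | 73 | 58 | 53 | 53 | 53 | 53 | 53 |
| Cycle, $\lim\alpha_n/n$ | 1 | 5/7 | 5/9 | 9/19 | 3/7 | 9/23 | 9/25 | 1/3 |

On the path, sensing beyond six hops saves nothing, because an attacker running alongside the path already forces the full requirement. The cycle passes through three regimes. Its limiting ratio is set by direct descents for $2\le k\le5$, by forked descents for $6\le k\le13$, and by running for $k\ge14$.

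## VII. Conclusions and Future Work

We found the exact worst-case resources needed to defend any path, for every sensing horizon and all integer speeds. For isometric cycles, we found them up to an additive constant outside one range of parameters, and exactly for long cycles when $2ha<b$.

Two questions about cycles remain open. The first is the exact additive term in Theorem 2(b). The second is the range $h=4$, $3r<s\le4r$. There our results give only the lower bound for $h=4$ and the upper bound for $h=3$.
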